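# A Short Proof of the Bayesian Regret Bound for Thompson Sampling in Countable-State Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controlled queues with unknown rates lead to learning problems with infinitely many states and unbounded costs. For Markov decision processes (MDPs) on $\mathbb Z_+^d$ that satisfy uniform drift conditions, Adler and Subramanian showed that Thompson sampling with dynamic episodes has Bayesian regret $\tilde O(dh^d\sqrt{|\mathcal A|T})$. Here $\mathcal A$ is the action set, $h$ bounds the upward jumps, and $T$ is the horizon. We give a short, self-contained proof for the same algorithm under the same assumptions. The proof compares one excursion from the origin under the true model with one under the sampled model. It therefore needs neither a relative value function nor hitting-time moments from arbitrary states. The only stability estimate required is an exponential tail for the return time to the origin, which follows from one explicit Lyapunov function. The resulting bound is explicit and has a smaller power of $h$ than the unabbreviated original.

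## 1 Introduction

A router or scheduler often has to act before it knows the service rates of the system it controls. Queue lengths have no natural upper limit, and holding costs grow with them, so regret bounds for finite MDPs do not cover this situation. Adler and Subramanian [1] proved a square-root Bayesian regret bound for a general class of such problems. They adapted the Thompson sampling algorithm of Ouyang, Gagrani, Nayyar and Jain [12] so that every episode ends at the empty state.

Much of the work in [1] comes from decomposing the regret with the Poisson equation. Its solution is unbounded, so it must be estimated at every state, uniformly over models. This takes a hierarchy of polynomial drift inequalities and an induction on the moments of hitting times. A separate argument, using last-exit and first-entrance decompositions, gives exponential tails, from which the moments of the largest visited state are derived. The whole proof (Appendices A.3, B.1–B.7, C and D of [1]) runs to some eighteen pages.

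Our starting point is that every episode consists of complete excursions from the origin. Under the sampled model, the cost of an excursion, centered by that model's average cost, has mean zero. Under the true model, this mean is controlled by the total variation distance between the two excursion laws. Excursions have logarithmic length with high probability, so the comparison loses only logarithmic factors in $T$.

**Contributions:** We reprove Theorem 1 and Corollary 1 of [1], with three changes to the argument.

1. A direct comparison of excursions (Lemma 2) replaces the Poisson equation and all estimates of its solution.
2. One explicit Lyapunov function (Lemma 1) replaces the hitting-time analysis. A union bound then replaces the moments of the largest state.
3. We stop the analysis according to the number of recorded transitions rather than elapsed time (Lemma 3). No excursion is cut at the horizon, so there is no boundary term. This also resolves a measurability issue in [1]; see Remark 2.

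Beyond elementary probability, we use only the renewal–reward theorem and Hoeffding's inequality. Both are stated where they are applied.

**Related Work:** The closest work is [1], and we know of no other proof of its theorem. The model and the algorithm are from there, as is the observation that exponential return times and bounded jumps confine the state to a region of logarithmic radius.

The statistical part of our proof is standard. Bounding the length of an episode by that of its predecessor, and counting episodes in blocks, are ideas of [12]. The doubling rule and confidence sets follow [7], with the deviation bound of [15]. Transferring a confidence statement from the true parameter to a posterior sample is due to [14, 10]. The care this requires when episodes have random lengths was pointed out in [11]. We include the short proofs of these steps.

Thompson sampling over recurrence cycles was analyzed for finite MDPs in [4], under bounded log-likelihood ratios. Our Lemma 2 is a version for excursions of the simulation lemma of Kearns and Singh [8]. That geometric recurrence passes from a finite set to a single state is classical, as is the use of resolvents in drift arguments [6, 9]. Lemma 1 is a direct derivation with uniform constants. Recent results on posterior sampling for unbounded state spaces [2] and for arbitrary correlated priors [3] concern finite-horizon problems with resets.

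## 2 Problem formulation

Let $\mathcal X=\mathbb Z_+^d$, with origin $0$. Let $\mathcal A$ be a finite action set and $c:\mathcal X\times\mathcal A\to\mathbb R_+$ a cost function. Each $\theta\in\Theta$ specifies transition probabilities $P_\theta(y\mid x,a)$. The true parameter $\theta^*$ is drawn from a known prior $\nu$.

As in [1], each model has a stationary policy $\pi_\theta:\mathcal X\to\mathcal A$ that minimizes the long-run average cost within a class $\Pi$. We write $J(\theta)$ for this cost, starting from the origin. The class $\Pi$ may contain all policies or only some stationary ones. All these objects are measurable in $\theta$. For $T\ge2$, a learning algorithm with states $X(t)$ and actions $A(t)$ has Bayesian regret

$$R(T)=\mathbb E\sum_{t=1}^T\big[c(X(t),A(t))-J(\theta^*)\big].$$

We state only the parts of the assumptions of [1] that we use. Remark 1 checks that they follow from the originals.

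**Assumption 1.** There are $K>0$ and $r\ge1$ such that $c(x,a)\le K(1+\|x\|_1)^r$.

**Assumption 2.** There is $h\ge1$ such that $P_\theta(y\mid x,a)=0$ whenever $\|y\|_1>\|x\|_1+h$.

The next two assumptions concern the kernels $P_{\theta,\theta'}(x,y)=P_\theta(y\mid x,\pi_{\theta'}(x))$, in which the policy of one model is run in another. The functions $V^g,V^p$ and the set $C^g$ may depend on $(\theta,\theta')$. The constants and the starred sets do not.

**Assumption 3.** There are $\gamma\in(0,1)$, $b^g<\infty$ and a finite set $C^g_*$ with the following property. Every $P=P_{\theta,\theta'}$ admits a function $V^g:\mathcal X\to[1,\infty)$ and a set $C^g\subseteq C^g_*$ containing $0$ such that

$$PV^g\le\gamma V^g\ \text{ outside }C^g,\qquad PV^g\le b^g\ \text{ on }C^g.$$

**Assumption 4.** There are positive constants $\beta,b^p,\bar v,K_*$ and a finite set $C^p_*$ with the following property. Every $P=P_{\theta,\theta'}$ admits a function $V^p:\mathcal X\to[1,\infty)$ such that

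$$PV^p\le V^p-\beta+b^p\,\mathbb I_{C^p_*},\qquad V^p\le\bar v\ \text{ on }C^g_*.$$

Moreover, the resolvent $G(x)=\sum_{n\ge0}2^{-n-2}P^n(x,0)$ satisfies $G\ge K_*$ on $C^p_*$.

**Assumption 5.** $J^*:=\sup_\theta J(\theta)<\infty$.

**Remark 1.** Assumptions 1–5 of [1] imply those above.

- The cost bound in [1] is $K\sum_i x_i^r$, which is at most $K\|x\|_1^r$.
- The constant $b^g_*$ in [1] is a uniform bound on $\max_{C^g}(PV^g+V^g)$, so it can serve as $b^g$.
- The polynomial drift in [1] has negative term at most $-\beta(V^p)^\alpha$, with $r/(r+1)\le\alpha<1$. This is at most $-\beta$ because $V^p\ge1$.
- In [1], $V^p$ is a polynomial with positive coefficients, uniformly bounded coefficient sum, and degree at most $r^p_*$. Since $C^g_*$ is finite, this gives $\bar v$.

The remaining conditions are assumed directly in [1].

## 3 Thompson sampling based learning algorithm

We recall the algorithm of [1]. Episode $k$ has a *learning phase* of $\ell_k$ steps, whose transitions are recorded. It is followed by a possibly empty *settling phase*, whose transitions are discarded.

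For a state–action pair $z$, let $n_k(z)$ be the number of visits to $z$ in learning phase $k$, and let $N_k(z)=\sum_{j<k}n_j(z)$. The distribution used in episode $k$ is

$$\nu_k(d\theta)\ \propto\ \nu(d\theta)\prod_t P_\theta\big(X(t+1)\mid X(t),A(t)\big),$$

where $t$ ranges over the first $k-1$ learning phases.

> **Algorithm 1: Thompson Sampling with Dynamic Episodes [1].**
> Set $X(1)=0$ and $\ell_0=1$. For $k=1,2,\dots$:
>
> 1. Draw $\theta_k\sim\nu_k$.
> 2. *Learning.* Follow $\pi_{\theta_k}$ until this phase has lasted $\ell_{k-1}+1$ steps, or some pair $z$ has been played $N_k(z)+1$ times in it.
> 3. *Settling.* While the state is not $0$, continue to follow $\pi_{\theta_k}$.

The second stopping condition says that the count of $z$ has more than doubled. From Step 2,

$$\ell_1=1,\qquad 1\le\ell_k\le\ell_{k-1}+1,\qquad n_k(z)\le N_k(z)+1. \tag{1}$$

An *excursion* is the sequence of steps from one visit to $0$ until the next. Each episode consists of complete excursions. Each excursion begins with a learning step, and a settling phase lies within a single excursion.

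## 4 Regret analysis of Algorithm 1

We first bound the length and cost of one excursion (Lemmas 1 and 2). Summing over excursions reduces the regret to an estimation error and a number of episodes (Lemma 3). These two quantities are then bounded as in a finite MDP (Lemmas 4 and 5).

### 4.1 Length and cost of one excursion

Let $\mathbb P_{\theta,\theta'}$ and $\mathbb E_{\theta,\theta'}$ refer to the chain $Y_0=0,Y_1,\dots$ with kernel $P_{\theta,\theta'}$. Write $Z_n=(Y_n,\pi_{\theta'}(Y_n))$ and $\tau=\min\{n\ge1:Y_n=0\}$. Define

$$u=\bar v+\frac{b^p}{K_*},\qquad w=1+\frac{b^gu}{\beta},\qquad \rho=1-\frac{1-\gamma}{w}\in(0,1),\qquad \kappa=\frac{wb^g}{\rho}.$$

**Lemma 1.** *For all $\theta,\theta'\in\Theta$ and $n\ge0$, we have $\mathbb P_{\theta,\theta'}(\tau>n)\le\kappa\rho^n$.*

The proof, in Appendix A.1, adds a bounded correction to $V^g$ so that it contracts at every state except the origin. This is the only use of Assumptions 3 and 4. The lemma shows in particular that every episode ends almost surely.

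Fix $T\ge2$, and let $L$ be the least positive integer such that

$$\sum_{n\ge L}(n+1)^r\kappa\rho^n\le T^{-2}. \tag{2}$$

The left side is at most $\kappa\rho^{L/2}\sum_{n\ge0}(n+1)^r\rho^{n/2}$. Hence $L=O(\log T)$, with a constant depending only on $\kappa,\rho,r$. Put

$$B=L\big(K(hL)^r+J^*\big),\qquad \delta_{\theta,\theta'}(z)=\big\|P_\theta(\cdot\mid z)-P_{\theta'}(\cdot\mid z)\big\|_{\rm TV},$$

where $\|p-q\|_{\rm TV}=\sum_y(p(y)-q(y))^+=\max_{E\subseteq\mathcal X}(p(E)-q(E))$.

**Lemma 2.** *For all $\theta,\theta'\in\Theta$,*

$$\mathbb E_{\theta,\theta'}\sum_{n<\tau}c(Z_n)\ \le\ \mathbb E_{\theta,\theta'}\sum_{n<\tau\wedge L}\big[J(\theta')+B\,\delta_{\theta,\theta'}(Z_n)\big]+\frac{B}{T^2}.$$

Thus each step may be charged the average cost of the sampled model, plus $B$ times that model's one-step error. The proof is in Appendix A.2.

### 4.2 Regret analysis

Let $\mathcal G_k$ be generated by $\theta_1,\dots,\theta_{k-1}$ and the paths of the first $k-1$ learning phases. Given $\mathcal G_k$, the draw of $\theta_k$ is independent of $\theta^*$. Learning phase $k$ starts at $0$, and its stopping rule uses only $\mathcal G_k$ and its own path. The likelihood of that path is therefore the product of its transition probabilities. By Bayes' rule and induction, $\nu_k$ is the conditional law of $\theta^*$ given $\mathcal G_k$. Consequently,

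$$\mathbb E f(\theta_k,\xi)=\mathbb E f(\theta^*,\xi) \tag{3}$$

for every measurable $f\ge0$ and every $\mathcal G_k$-measurable $\xi$.

We follow the algorithm to the end of episode

$$M=\min\{m:\ell_1+\dots+\ell_m\ge T\}.$$

The event $\{k\le M\}=\{\ell_1+\dots+\ell_{k-1}<T\}$ belongs to $\mathcal G_k$. The definition of $M$ and (1) give $\ell_M\le\ell_{M-1}+1\le T$, and

$$M\le T,\qquad \sum_{k=1}^M\ell_{k-1}\le T,\qquad \sum_{k=1}^M\ell_k<2T. \tag{4}$$

So the first $M$ episodes cover the times $1,\dots,T$ and contain fewer than $2T$ excursions. Their cumulative estimation error is

$$D=\sum_{k\le M}\sum_z n_k(z)\,\delta_k(z),\qquad\text{where }\delta_k=\delta_{\theta^*,\theta_k}.$$

**Lemma 3.** *The regret satisfies $R(T)\le B\big(\mathbb E[D+LM]+1\big)$.*

The proof, in Appendix A.3, sums Lemma 2 over excursions and applies (3).

**Remark 2.** In [1], identity (3) is stated for variables determined by the complete history, and it is applied to the event that episode $k$ starts by time $T$. The identity can fail in that generality, since settling transitions carry information that $\nu_k$ omits. For example, suppose two equally likely models both leave the origin in the same way and are told apart by the next transition. Then the history before episode 2 determines $\theta^*$, while $\nu_2=\nu$. Our choice of $M$ requires only (3).

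It remains to bound $D$ and $M$. By Assumption 2, an excursion of length at most $L$ plays only pairs in

$$\mathcal Z=\{(x,a):\|x\|_1\le h(L-1)\}.$$

The successors of these pairs lie in $\{y:\|y\|_1\le hL\}$. Let $S$ be the size of this last set, so that $S\le(hL+1)^d$ and $|\mathcal Z|\le S|\mathcal A|$. Define

$$\Gamma=2\sqrt{S|\mathcal A|T\log_2(2T)},\qquad \Lambda=\ln\big(2^{S+1}S|\mathcal A|T^3\big).$$

**Lemma 4.** *If the first $M$ episodes play only pairs in $\mathcal Z$, then*

$$M\le\Gamma\qquad\text{and}\qquad\sum_{k\le M}\sum_z\frac{n_k(z)}{\sqrt{N_k(z)+1}}\le\Gamma.$$

**Lemma 5.** *With probability at least $1-1/T$,*

$$\delta_k(z)\le2\sqrt{\frac{\Lambda}{N_k(z)+1}}\qquad\text{for all }k\le M\text{ and }z\in\mathcal Z.$$

These lemmas are proved in Appendices A.4 and A.5. Appendix A.6 combines them with Lemma 3 to give the main result.

**Theorem 1.** *Under Assumptions 1–5, for every prior $\nu$ and every $T\ge2$, Algorithm 1 satisfies*

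$$R(T)\ \le\ B\big[(2\sqrt\Lambda+L)\,\Gamma+10L\big]\ =\ \tilde O\Big((Kh^r+J^*)\,h^d\sqrt{|\mathcal A|T}\Big).$$

As in [1], $\tilde O$ hides logarithmic factors and the constants of the drift conditions, raised to powers that depend on $d$ and $r$.

The rate $\tilde O(dh^d\sqrt{|\mathcal A|T})$ in [1, Theorem 1] is that paper's stated abbreviation for $\tilde O(KrdJ^*h^{d+2r+r^p_*}\sqrt{|\mathcal A|T})$; see [1, Section 4.2]. Theorem 1 therefore recovers the result in full. It lowers the exponent of $h$ from $d+2r+r^p_*$ to $d+r$, and the exponent of $\log T$ from $d+r+r^p_*+2$ to at most $d+r+2$.

The proof uses that $J(\theta)$ is the average cost of $\pi_\theta$, but never that $\pi_\theta$ is optimal. It therefore also covers [1, Corollary 1].

**Corollary 1.** *If $\Pi$ is a subclass of the stationary policies and Assumptions 1–5 hold for its best policies, then the bound of Theorem 1 holds for the regret against the best policy in $\Pi$.*

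## 5 Conclusions and future work

The regret bound of [1] follows from three properties: polynomial costs, bounded upward jumps, and a uniform exponential tail for the return time to the origin. In a particular queueing model, the last property may be verified by any method, without using the drift conditions. Our argument still treats every state within distance $hL$ of the origin as equally hard to learn. Weighting states by how often they are visited might reduce the factor $\log^dT$.

## A Proofs of regret analysis

### A.1 Proof of Lemma 1

Fix $P=P_{\theta,\theta'}$. We have $0\le G\le1/2$, and shifting the index in the series for $G$ gives $PG=2G$ outside the origin. Define

$$U=V^p+\frac{b^p}{K_*}(1-G),\qquad W=V^g+\frac{b^g}{\beta}\,(U\wedge u).$$

Then $U\le u$ on $C^g$, and $1\le W\le wV^g$ everywhere. Outside the origin we obtain, in turn,

$$
\begin{aligned}
PU&\le U-\beta+b^p\,\mathbb I_{C^p_*}-\frac{b^p}{K_*}G\ \le\ U-\beta,\\
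P(U\wedge u)&\le(U-\beta)\wedge u\ \le\ (U\wedge u)-\beta\,\mathbb I_{C^g},\\
PW&\le\gamma V^g+\frac{b^g}{\beta}(U\wedge u)\ =\ W-(1-\gamma)V^g\ \le\ \rho W.
\end{aligned}
$$

The first line uses Assumption 4. The third combines the second with $PV^g\le\gamma V^g+b^g\,\mathbb I_{C^g}$, and the indicator terms cancel.

Let $a_n=\mathbb E_{\theta,\theta'}[W(Y_n)\mathbb I_{\{\tau>n\}}]$. For $n\ge1$ we have $Y_n\ne0$ on $\{\tau>n\}$, so $a_{n+1}\le\rho a_n$. Also $a_1\le w\,PV^g(0)\le wb^g$. Hence

$$\mathbb P_{\theta,\theta'}(\tau>n)\le a_n\le wb^g\rho^{n-1}=\kappa\rho^n\qquad(n\ge1).$$

The case $n=0$ holds because $\kappa\ge b^g\ge PV^g(0)\ge1$. ∎

### A.2 Proof of Lemma 2

Write $\mathbb E=\mathbb E_{\theta,\theta'}$ and $\mathbb E'=\mathbb E_{\theta',\theta'}$. Put

$$\sigma=\tau\wedge L,\qquad F=\sum_{n<\sigma}\big(c(Z_n)-J(\theta')\big).$$

*Truncation.* Under either law $\|Y_n\|_1\le hn$, so $c(Z_n)\le Kh^r(n+1)^r$. Thus $0\le F+LJ^*\le B$. By Lemma 1 and (2), the length and cost of an excursion have finite means, and

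$$\mathbb E\sum_{\sigma\le n<\tau}c(Z_n)\le\frac{Kh^r}{T^2},\qquad \mathbb E'[\tau-\sigma]\le\frac1{T^2}. \tag{5}$$

*The sampled model.* We use the renewal–reward theorem [13, Section 3.6]: for i.i.d. cycles with nonnegative costs, finite mean cost and finite mean length, the long-run expected cost per step is the ratio of these means. It gives $\mathbb E'\sum_{n<\tau}c(Z_n)=J(\theta')\,\mathbb E'\tau$. Since $c\ge0$,

$$\mathbb E'F\le J(\theta')\,\mathbb E'[\tau-\sigma]\le\frac{J^*}{T^2}. \tag{6}$$

*Change of model.* Let $Q$ and $Q'$ be the two laws of the stopped path $\omega=(Y_0,\dots,Y_\sigma)$. Both chains use the policy $\pi_{\theta'}$, so $F$ is the same function of $\omega$ under both. The ratios

$$q_n=\frac{P_{\theta'}(Y_{n+1}\mid Z_n)}{P_\theta(Y_{n+1}\mid Z_n)}$$

are defined $Q$-almost surely, and $Q'(\omega)/Q(\omega)=\prod_{n<\sigma}q_n$ whenever $Q(\omega)>0$. As $F$ takes values in an interval of length $B$,

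$$\mathbb EF-\mathbb E'F\le B\sum_\omega\big(Q(\omega)-Q'(\omega)\big)^+=B\,\mathbb E\Big(1-\prod_{n<\sigma}q_n\Big)^+\le B\,\mathbb E\sum_{n<\sigma}(1-q_n)^+.$$

The last step applies $1-\prod_n p_n\le\sum_n(1-p_n)$ to $p_n=q_n\wedge1$.

The event $\{n<\sigma\}$ is determined by $Y_0,\dots,Y_n$, and

$$\mathbb E\big[(1-q_n)^+\mid Y_0,\dots,Y_n\big]=\sum_y\big(P_\theta(y\mid Z_n)-P_{\theta'}(y\mid Z_n)\big)^+=\delta_{\theta,\theta'}(Z_n).$$

Together with (6), this gives

$$\mathbb EF\le B\,\mathbb E\sum_{n<\sigma}\delta_{\theta,\theta'}(Z_n)+\frac{J^*}{T^2}.$$

Adding the first inequality of (5) and using $Kh^r+J^*\le B$ proves the lemma. ∎

### A.3 Proof of Lemma 3

Let $\mathcal T_k$ be the set of times in episode $k$ that are among the first $L$ steps of their excursion.

For $i\le2T$, condition on $\theta^*$ and on the complete history at the start of the $i$-th excursion, including the sample $\theta_k$ then in use. This information determines whether $k\le M$. Conditionally, the excursion has law $\mathbb P_{\theta^*,\theta_k}$, because the policy changes only at the origin. Apply Lemma 2 on $\{k\le M\}$ and sum over $i$. Costs are nonnegative and the first $M$ episodes cover the horizon, so

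$$\mathbb E\sum_{t=1}^Tc(X(t),A(t))\le\mathbb E\sum_{k\le M}\sum_{t\in\mathcal T_k}\big[J(\theta_k)+B\,\delta_k(X(t),A(t))\big]+\frac{2B}{T}. \tag{7}$$

The set $\mathcal T_k$ contains at most $L-1$ settling steps. Since $\delta_k\le1$, the terms involving $\delta_k$ contribute at most $B\,\mathbb E[D+(L-1)M]$.

For the same reason, (1) gives $|\mathcal T_k|\le\ell_k+L-1\le\ell_{k-1}+L$. The variable $\mathbb I_{\{k\le M\}}(\ell_{k-1}+L)$ is $\mathcal G_k$-measurable. By (3), (4) and $LJ^*\le B$,

$$\mathbb E\sum_{k\le M}|\mathcal T_k|\,J(\theta_k)\le\mathbb E\Big[J(\theta^*)\sum_{k\le M}(\ell_{k-1}+L)\Big]\le T\,\mathbb EJ(\theta^*)+B\,\mathbb EM.$$

Substitute both bounds into (7) and use $2/T\le1$. ∎

### A.4 Proof of Lemma 4

Both bounds come from the single sum

$$\Phi=\sum_{k\le M}\sum_{z\in\mathcal Z}\frac{n_k(z)}{N_k(z)+1}.$$

Its terms lie in $[0,1]$ by (1), and $s\le\log_2(1+s)$ on that interval. Telescoping and (4) give

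$$\Phi\le\sum_{z\in\mathcal Z}\sum_{k\le M}\log_2\frac{N_{k+1}(z)+1}{N_k(z)+1}\le S|\mathcal A|\log_2(2T)=\frac{\Gamma^2}{4T}.$$

By Cauchy–Schwarz and (4), the sum in the lemma is at most $\sqrt{2T\Phi}\le\Gamma$.

Call episode $k$ *doubling* if $n_k(z)=N_k(z)+1$ for some $z$. The first episode is doubling, and at most $\Phi$ of the first $M$ are. Every other episode has $\ell_k=\ell_{k-1}+1$. Split $1,\dots,M$ into blocks, starting a new block at each doubling episode. A block of $m_j$ episodes has at least $1+\dots+m_j\ge m_j^2/2$ learning steps. By Cauchy–Schwarz and (4) again,

$$M^2=\Big(\sum_jm_j\Big)^2\le\Phi\sum_jm_j^2\le4T\Phi\le\Gamma^2.\qquad∎$$

### A.5 Proof of Lemma 5

Let $\hat P_k(\cdot\mid z)$ be the empirical law of the $N_k(z)$ recorded successors of $z$, or the point mass at $0$ if there are none. Define the $\mathcal G_k$-measurable set

$$\Theta_k=\Big\{\theta:\ \big\|\hat P_k(\cdot\mid z)-P_\theta(\cdot\mid z)\big\|_{\rm TV}\le\sqrt{\Lambda/(N_k(z)+1)}\ \text{ for all }z\in\mathcal Z\Big\}.$$

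Pairs with $N_k(z)=0$ impose no constraint, since $\Lambda\ge1$.

Given $\theta^*$, we may generate the process from independent lists, one for each $z$, of i.i.d. draws from $P_{\theta^*}(\cdot\mid z)$. A learning step at $z$ reads the next unused entry of that list. Settling steps and posterior samples use separate randomness. Then $\hat P_k(\cdot\mid z)$ is the empirical law of the first $N_k(z)$ entries.

Hoeffding's inequality [5] states that the frequency of an event in $n\ge1$ i.i.d. trials exceeds its probability by more than $\varepsilon$ with probability at most $e^{-2n\varepsilon^2}$. For $\varepsilon=\sqrt{\Lambda/(n+1)}$, this is at most $e^{-\Lambda}$.

On $\{k\le M\}$ we have $N_k(z)<T$. A union bound over $z\in\mathcal Z$, over $1\le n<T$, and over the $2^S$ sets of successors gives

$$\mathbb P(k\le M,\ \theta^*\notin\Theta_k)\le S|\mathcal A|\,T\,2^Se^{-\Lambda}=\frac1{2T^2}.$$

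By (3), the same bound holds with $\theta_k$ in place of $\theta^*$. Summing over $k\le T$ shows that, with probability at least $1-1/T$, both $\theta^*$ and $\theta_k$ lie in $\Theta_k$ for every $k\le M$. The triangle inequality finishes the proof. ∎

### A.6 Proof of Theorem 1

Given $\theta^*$ and the past, each excursion is longer than $L$ with probability at most $T^{-2}$, by Lemma 1 and (2). So, with probability at least $1-3/T$, the first $2T$ excursions all have length at most $L$ and the conclusion of Lemma 5 holds. On this event Lemma 4 applies, and

$$D+LM\le(2\sqrt\Lambda+L)\,\Gamma.$$

On its complement, (4) still gives $D+LM\le2T+LT\le3LT$. Therefore $\mathbb E[D+LM]\le(2\sqrt\Lambda+L)\Gamma+9L$, and Lemma 3 yields

$$R(T)\le B\big[(2\sqrt\Lambda+L)\,\Gamma+10L\big].$$

The stated order follows from

$$L=O(\log T),\qquad B\le(Kh^r+J^*)L^{r+1},\qquad S\le h^d(L+1)^d,\qquad \Lambda\le2S+\ln(2|\mathcal A|T^3).\qquad∎$$
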